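\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\comm}{comm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Ten Almost Commuting Matrices Can Require Exponential Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how small the commutators of complex $n\times n$ matrices must be to certify that a commuting tuple is nearby in the spectral norm. We show that for ten matrices this problem is universal. The distance to the matrix solutions of any fixed system of noncommutative polynomial equations with integer coefficients can be encoded as a distance to commuting ten-tuples. On bounded inputs, the size and the distance (truncated at $1$) change only by factors independent of the dimension. As a first consequence, there are ten contractions whose commutators have norm at most $2^{-2^{cn}}$ and which lie at distance at least $c$ from every commuting tuple, where $c>0$ is absolute and $n$ is large. As a second consequence, for every fixed $p\ge10$ the {\L}ojasiewicz exponent of the commutation equations of $p$ matrices is $\exp(n^{2-o(1)})$. This matches the known upper bound for arbitrary quadratic systems up to the $o(1)$.
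\end{abstract}

\section{Introduction}

\subsection{Our study}

Let $M=(M_1,\dots,M_p)$ be a tuple of matrices in $\CC^{n\times n}$. Methods for simultaneous diagonalization, such as the Newton-type iterations of Khouja, Mourrain and Yakoubsohn \cite{KMY}, start from the hypothesis
\begin{equation}\label{eq:comm}
[M_i,M_j]=0,\qquad 1\le i<j\le p.
\end{equation}
Data known to finite precision satisfy \eqref{eq:comm} only approximately. Let $\cC_p$ be the set of exact solutions, and put
\[
\comm(M)=\max_{i,j}\|[M_i,M_j]\|,\qquad
\dist(M,\cC_p)=\min_{M'\in\cC_p}\max_i\|M_i-M_i'\|.
\]
The first quantity is easy to compute. The second is a lower bound for the backward error of any simultaneous diagonalization of $M$.

When $M_1$ has simple eigenvalues, one can discard the off-diagonal entries of the $M_i$ in its eigenbasis. This gives $\dist(M,\cC_p)\le C\comm(M)$, where $C$ depends on the eigenvalue gaps and on the conditioning of the basis. We ask what remains when clusters of eigenvalues and Jordan blocks are allowed. For contractions of a fixed size, compactness shows that the distance tends to $0$ with the commutators \cite{LT}. Finding the rate is the quantitative form of a question of Rosenthal \cite{Ros}.

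One measure of this rate is the \emph{{\L}ojasiewicz exponent} $N_p(n)$. It is the infimum of the numbers $N$ for which there is a constant $C=C(n,p,N)$ such that
\begin{equation}\label{eq:loj}
\dist(M,\cC_p)^N\le C\comm(M)
\end{equation}
for all $p$-tuples of $n\times n$ contractions. Roughly speaking, each bit of accuracy in the distance costs $N_p(n)$ bits in the commutators.

We prove three results, for $p\ge 10$.
\begin{enumerate}
\item The system \eqref{eq:comm} with $p=10$ simulates any fixed system of polynomial matrix equations with integer coefficients. The losses in size, residual and distance do not depend on the dimension (Theorem~\ref{th:univ}).
\item For large $n$ there are contractions with $\comm(M)\le 2^{-2^{cn}}$ and $\dist(M,\cC_p)\ge c$, where $c>0$ is an absolute constant (Theorem~\ref{th:double}).
\item For fixed $p$, we have $N_p(n)=\exp(n^{2-o(1)})$ (Theorem~\ref{th:loj}).
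\end{enumerate}
Thus a test based only on the size of the commutators needs exponentially many bits of them, even to certify a fixed accuracy. The matrices that we construct are not normal. We make no claim for $p\le9$.

\subsection{Related works}

For two Hermitian contractions, Lin \cite{Lin} proved that the distance tends to $0$ uniformly in $n$, answering a question of Halmos \cite{Hal}. Kachkovskiy and Safarov \cite{KS} obtained the optimal bound $O(\comm(M)^{1/2})$. If only one of the two matrices is Hermitian, Pearcy and Shields \cite{PS} obtained $O((n\comm(M))^{1/2})$. Recent quantitative results concern unitary pairs \cite{DHK} and Hermitian tuples in the normalized Hilbert--Schmidt norm \cite{BK}. Algorithms for symmetric matrices that commute approximately are studied in \cite{HK,LLY}.

In the other direction, Voiculescu \cite{Voi} and Choi \cite{Choi} found topological obstructions. They give pairs with commutator of order $1/n$ that stay at a fixed distance from the commuting pairs. We know of no earlier example, for a fixed number of matrices, in which the commutators at a fixed distance are even exponentially small. The general upper bound $N_p(n)\le 2^{O(pn^2)}$ follows from the effective {\L}ojasiewicz inequality of Ji, Koll\'ar and Shiffman \cite{JKS}. It uses only the degree of the equations and the number of unknowns.

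The closest earlier work is in algebraic geometry. Following the universality theorems of Mn\"ev \cite{Mnev} and Vakil \cite{Vak}, Jelisiejew \cite{Jel} proved that every singularity type defined over $\mathbb Z$ occurs, up to retraction, on the Hilbert scheme of points of $\mathbb A^{16}$. This scheme parametrizes sixteen commuting matrices with a cyclic vector. From that work we take the idea of making a nilpotent structure persist by removing its nontrivial tangent vectors of negative degree. See \cite{JS} for this idea on commuting varieties. The theorem of \cite{Jel} concerns germs, and it does not bound the size of the matrices or the radius of the neighborhood. Here the size is linear and the radius does not depend on the dimension.

The uniform radius comes from quantum expanders \cite{Has}, which were used for a different instability theorem by Ioana \cite{Ioa}. We also use four classical devices: von Staudt's constructions over a matrix ring (see \cite{KPY}), the commutative algebra of dimension $5$ in $\CC^{4\times4}$ (see \cite{Ger,JS}), repeated squaring as in the lower bounds for the Nullstellensatz (see \cite{Kol}), and the graphs of Behrend, Ruzsa and Szemer\'edi \cite{Beh,RS}.

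\subsection{Outline}

Sections \ref{sec:bip} to \ref{sec:loj} treat, in this order:
\begin{itemize}
\item the reduction of an arbitrary system to the four equations $[x_i,y_j]=0$, $i,j\in\{1,2\}$;
\item the reduction of these four equations to \eqref{eq:comm} with $p=10$, which is the main step;
\item the examples at a fixed distance;
\item the exponent $N_p(n)$.
\end{itemize}
The last section lists the questions that remain open.

\subsection{Notation and preliminaries}

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the unnormalized Frobenius norm. We often use the inequality $\|ATB\|_F\le\|A\|\|T\|_F\|B\|$. The norm of a tuple is the largest norm of its members. Orthogonality of matrices refers to the Frobenius inner product. We put
\[
J=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad \sigma_0=I_2,\quad
\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\sigma_2=\begin{pmatrix}0&-i\\i&0\end{pmatrix},\quad
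\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
If $(\alpha,\beta,\gamma)$ is a cyclic permutation of $(1,2,3)$, then $\sigma_\alpha\sigma_\beta=-\sigma_\beta\sigma_\alpha=i\sigma_\gamma$.

A \emph{system} $\cR$ is a finite list of noncommutative polynomials with integer coefficients. For a tuple $S$ of $d\times d$ matrices, $\cR(S)$ is the list of their values. The set of $d\times d$ solutions is $\Sol(\cR)$, and the distance to the empty set is $+\infty$.

Unless stated otherwise, the constants in $O(\cdot)$ may depend on the system and on a bound $\rho$ for the norm of the input, but \emph{never on the dimension}. The same holds for the threshold in the phrase ``$\delta$ small''. For matrices, $O(\delta)$ refers to the spectral norm and $O_F(\eta)$ to the Frobenius norm.

Hastings \cite{Has} proved the following for two independent Haar unitaries $U_1,U_2$ of size $e\to\infty$. On traceless matrices, the norm of $T\mapsto\frac14\sum_j(U_jTU_j^*+U_j^*TU_j)$ tends to $\sqrt3/2$ in probability. Taking irreducible pairs for the finitely many small sizes, we obtain an absolute constant $C_0$ and, for every $e$, two $e\times e$ unitaries such that
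\begin{equation}\label{eq:exp}
\Big\|T-\frac{\tr T}{e}I\Big\|_F\le C_0\max_{j=1,2}\|[T,U_j]\|_F\qquad\text{for all }T\in\CC^{e\times e}.
\end{equation}
We fix such a pair for each $e$.

The next two lemmas are used several times.

\begin{lemma}\label{lem:riesz}
Let $H_1,H_2$ be commuting Hermitian matrices with spectra in $\{0,\dots,k\}$, where $k=O(1)$. Let $H_i'=H_i+O(\delta)$ be commuting matrices, with $\delta$ small. There is a matrix $G=I+O(\delta)$ with the following property, for $i=1,2$: if $A$ commutes with $H_i'$, then $G^{-1}AG$ commutes with $H_i$.
\end{lemma}

\begin{proof}
Let $P_a,Q_a,P'_a,Q'_a$ be the Riesz projections of $H_1,H_2,H_1',H_2'$ for the circle $|\zeta-a|=1/2$, $0\le a\le k$. Then $P_a'=P_a+O(\delta)$ and $Q_a'=Q_a+O(\delta)$. The matrix $G=\sum_{a,b}P_a'Q_b'P_aQ_b$ equals $I+O(\delta)$ and satisfies $P_a'G=GP_a$ and $Q_b'G=GQ_b$. A matrix that commutes with $H_i'$ commutes with its Riesz projections, and the claim follows.
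\end{proof}

To apply Lemma~\ref{lem:riesz} to a single matrix, we take $H_2=H_2'=0$.

\begin{lemma}\label{lem:pad}
Let $M$ be a ten-tuple of size $n$ with $\|M\|\le1/4$. For $n'\ge n$ and $p\ge10$ there is a $p$-tuple $\widetilde M$ of contractions of size $n'$ such that $\comm(\widetilde M)=\comm(M)$ and $\dist(\widetilde M,\cC_p)\ge c\dist(M,\cC_{10})$, where $c>0$ is absolute.
\end{lemma}

\begin{proof}
Take $\widetilde M=(M_1\oplus I,M_2\oplus0,\dots,M_{10}\oplus0,0,\dots,0)$. Let $M'=\widetilde M+O(\delta)$ be a commuting tuple. Since $\dist(M,\cC_{10})\le1/4$, we may assume that $\delta$ is small. The Riesz projection of $M_1'$ for $|\zeta-1|=1/2$ equals $(0\oplus I)+O(\delta)$ and commutes with $M'$. By Lemma~\ref{lem:riesz}, a conjugation by $I+O(\delta)$ makes $M'$ block diagonal. The first blocks of its first ten members commute and equal $M+O(\delta)$.
\end{proof}

\section{From an arbitrary system to the system $[x_i,y_j]=0$}\label{sec:bip}

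Let $\cB$ be the system $[x_i,y_j]=0$, $i,j\in\{1,2\}$. It imposes no relation between $x_1$ and $x_2$, or between $y_1$ and $y_2$. We reduce a given system $\cR$ to $\cB$ through incidences of points and lines.

By introducing symbols for intermediate results, we rewrite $\cR$ as a list of equations
\begin{equation}\label{eq:elem}
t=us+b,\qquad s,t,u,b\in\Sigma.
\end{equation}
Here $\Sigma$ is a finite set of symbols containing $0$, $1$ and the variables of $\cR$. Sums and products are special cases of \eqref{eq:elem}. The symbol $-1$ is defined by $0=1\cdot(-1)+1$, and a relation $f=0$ is written $0=1\cdot f+0$. A tuple $S$ with $\|S\|\le\rho$ gives each symbol a value in $\CC^{d\times d}$, which is a fixed polynomial in $S$. These values satisfy \eqref{eq:elem} with an error of at most $\|\cR(S)\|$.

For all $s,t,u,b\in\Sigma$ we define block columns, called \emph{points}, and block rows, called \emph{lines}:
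\[
a(s,t)=\begin{pmatrix}s\\t\\I\end{pmatrix},\qquad
a(u)=\begin{pmatrix}I\\u\\0\end{pmatrix},\qquad
a(\infty)=\begin{pmatrix}0\\I\\0\end{pmatrix},
\]
\[
\ell(u,b)=(u,\,-I,\,b),\qquad \ell(s)=(I,\,0,\,-s),\qquad \ell(\infty)=(0,\,0,\,I).
\]
They are indexed by the symbols, so their number does not depend on $S$. We declare the following pairs \emph{incident}, for all choices of the symbols:
\[
\begin{array}{lll}
\ell(\infty):\ a(u),\ a(\infty);\quad & \ell(s):\ a(\infty),\ a(s,t);\quad & \ell(u,b):\ a(u),\ a(0,b);\\[2pt]
\ell(0,t):\ a(s,t); & \ell(u,0):\ a(1,u); & \ell(1,0):\ a(s,s).
\end{array}
\]
For each equation \eqref{eq:elem} we also declare $\ell(u,b)$ and $a(s,t)$ incident. Every incident pair satisfies $\|\ell a\|\le\|\cR(S)\|$.

\begin{lemma}\label{lem:staudt}
Suppose that the points and lines can be perturbed by $O(\delta)$, with $\delta$ small, so that $\ell a=0$ for all incident pairs. Then $\dist(S,\Sol(\cR))=O(\delta)$.
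\end{lemma}

\begin{proof}
We keep the same names for the perturbed points and lines. The incidences are preserved by a change of basis of $\CC^{3d}$. They are also preserved when a point is multiplied on the right, or a line on the left, by an invertible matrix. We only use factors of the form $I+O(\delta)$.

A change of basis makes $a(0),a(\infty),a(0,0)$ the three coordinate columns. A block diagonal change of basis, followed by a rescaling of these three points, makes all blocks of $a(1,1)$ equal to $I$. We then rescale so that the following blocks equal $I$: the last block of $a(s,t)$ and of $\ell(\infty)$, and the first block of $a(u)$ and of $\ell(s)$. We also make the middle block of $\ell(u,b)$ equal to $-I$.

The incidences now give the following, in order.
\begin{itemize}
\item We have $\ell(\infty)=(0,0,I)$. Hence $a(u)$ has blocks $(I,u',0)$ for some matrix $u'$, and $0'=0$.
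\item We have $\ell(s)=(I,0,-s'')$ for some matrix $s''$, and the first block of $\ell(u,b)$ is $u'$.
\item Write $\ell(0,t)=(0,-I,\hat t\,)$. Then $a(s,t)$ has blocks $(s'',\hat t,I)$. In particular $0''=\hat0=0$ and $1''=\hat1=I$.
\item The incidence with $a(0,b)$ gives $\ell(u,b)=(u',-I,\hat b)$.
\item The incidence of $\ell(u,0)$ with $a(1,u)$ gives $u'=\hat u$. That of $\ell(1,0)$ with $a(s,s)$ then gives $s''=\hat s$.
\end{itemize}
The remaining incidences read $\hat t=\hat u\hat s+\hat b$ for each equation \eqref{eq:elem}. So the matrices $\hat s=s+O(\delta)$ give a solution of $\cR$.
\end{proof}

\begin{proposition}\label{prop:bip}
There are an integer $m_0\ge3$ and a map $S\mapsto(x,y)=(x_1,x_2,y_1,y_2)$ to matrices of size $m_0d$, whose $d\times d$ blocks are fixed polynomials in $S$, with the following properties for $\|S\|\le\rho$.
\begin{enumerate}
\item $\|\cB(x,y)\|=O(\|\cR(S)\|)$.
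\item If $\dist((x,y),\Sol(\cB))\le\delta$ with $\delta$ small, then $\dist(S,\Sol(\cR))=O(\delta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Number the points $a_1,a_2,\dots$ and the lines $\ell_1,\ell_2,\dots$. Put $E_{00}=\CC^{3d}$ and $E_{i0}=E_{0j}=\CC^d$ for $i,j\ge1$. Put $E_{ij}=0$ if $a_i$ and $\ell_j$ are incident, and $E_{ij}=\CC^d$ otherwise. On $\bigoplus_{i,j\ge0}E_{ij}$, let $x_1$ and $y_1$ act on $E_{ij}$ as the scalars $i$ and $j$ respectively. The nonzero blocks of $x_2$ and $y_2$ are, for $i,j\ge1$,
\[
x_2:\quad E_{i0}\xrightarrow{\ a_i\ }E_{00},\quad E_{ij}\xrightarrow{\ \ell_ja_i\ }E_{0j};\qquad\qquad
y_2:\quad E_{00}\xrightarrow{\ \ell_j\ }E_{0j},\quad E_{i0}\xrightarrow{\ I\ }E_{ij}.
\]
The blocks that involve a zero space are omitted. Then $[x_1,y_1]=[x_1,y_2]=[x_2,y_1]=0$. The only possibly nonzero blocks of $[y_2,x_2]$ are $\ell_ja_i:E_{i0}\to E_{0j}$, for incident pairs. This proves the first property.

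Let $(x',y')=(x,y)+O(\delta)$ solve $\cB$, and apply Lemma~\ref{lem:riesz} to $x_1',y_1'$. After conjugation, $x_2'$ preserves the index $j$ and $y_2'$ preserves the index $i$. Let $a_i'$ and $\ell_j'$ be their blocks in the positions of $a_i$ and $\ell_j$. The block $E_{i0}\to E_{0j}$ of $y_2'x_2'$ is $\ell_j'a_i'$. The same block of $x_2'y_2'$ factors through $E_{ij}$. Hence $\ell_j'a_i'=0$ for incident pairs, and Lemma~\ref{lem:staudt} applies.
\end{proof}

\section{From the system $[x_i,y_j]=0$ to ten commuting matrices}\label{sec:ten}

The matrices $J\otimes Z$ commute for all choices of $Z$. So it is easy to hide noncommuting matrices in a commuting tuple. The difficulty is to force every nearby commuting tuple to keep this form, on a neighborhood whose radius does not depend on the dimension. We arrange that the only matrices that nearly commute with the hidden ones are close to a space of dimension five. This space is spanned by the identity and four other members of the tuple, so these directions can be removed by subtraction.

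\subsection{The construction}

Let $(x,y)$ be four matrices of size $e\ge2$ and norm at most $\rho$. We define three spaces, each with four operators $w_0,\dots,w_3$ such that $w_bw_{b'}=0$ for all $b,b'$.
\begin{itemize}
\item $F=\CC^5\otimes\CC^e$, where $\CC^5$ has the orthonormal basis $f,f_0,\dots,f_3$. Here $w_b(f\otimes v)=f_b\otimes v$ and $w_b(f_{b'}\otimes v)=0$.
\item $D=\CC^2\otimes\CC^e$, with $(w_0,w_1,w_2,w_3)=(J\otimes I,\ J\otimes y_1,\ J\otimes y_2,\ 0)$.
\item $N=\CC^2\otimes\CC^2$, with $w_b=J\otimes\sigma_b$.
\end{itemize}
Let $\epsilon_1$ be the first basis vector of $\CC^2$. Define $\varphi_D:F\to D$ by $f\otimes v\mapsto\epsilon_1\otimes v$ and $f_b\otimes v\mapsto w_b(\epsilon_1\otimes v)$. Define $\varphi_N:F\to N$ in the same way, after projecting $v$ to its first two coordinates. Both maps intertwine the $w_b$. Both have a right inverse of norm $1$, because $w_0=J\otimes I$ on $D$ and on $N$.

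Put $K_0=V_1\oplus\dots\oplus V_9$, with $V_1=\dots=V_6=F$, $V_7=V_8=D$ and $V_9=N$. The $w_b$ act on each summand. Let $g_1$ act on $V_j$ as the scalar $j$. Let $g_2$ have the following blocks, all others being zero:
\begin{itemize}
\item the diagonal blocks $w_0,\ w_1,\ w_2,\ w_3,\ I\otimes U_1,\ I\otimes U_2,\ I\otimes x_1$ on $V_1,\dots,V_7$ respectively;
\item for $j\ge2$, the block $\varphi_j:V_1\to V_j$, equal to $I$, $\varphi_D$ or $\varphi_N$ according to the type of $V_j$;
\item the blocks $I:V_7\to V_8$ and $I\otimes x_2:V_8\to V_7$.
\end{itemize}
On $K=\CC^2\otimes K_0$ we put
\[
Z_\alpha=\sigma_\alpha\otimes I\ \ (\alpha=1,2,3),\qquad
Z_4=\sigma_1\otimes g_1+\sigma_2\otimes g_2,\qquad
Z_5=\sigma_0\otimes g_1+\sigma_3\otimes g_2.
\]
We identify an operator $T$ on $K_0$ with the operator $I_2\otimes T$ on $K$. Let $\cW$ be the span of $I,w_0,\dots,w_3$. The ten matrices act on $\CC^2\otimes K$, which has dimension $136e+16$. They are
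\begin{equation}\label{eq:ten}
A_0=J\otimes I,\qquad A_a=J\otimes Z_a\ \ (1\le a\le5),\qquad B_b=I\otimes w_b\ \ (0\le b\le3).
\end{equation}
The $A_a$ commute with each other, and so do the $B_b$. All blocks of $g_1$ and $g_2$ intertwine the $w_b$, except possibly the two blocks $I\otimes x_i$. Therefore
\begin{equation}\label{eq:res}
\comm(A,B)=O(\|\cB(x,y)\|).
\end{equation}

\subsection{Linear estimates}

\begin{lemma}\label{lem:gap}
If an operator $T$ on $K_0$ satisfies $[T,g_1],[T,g_2]=O_F(\eta)$, then $T\in\cW+O_F(\eta)$.
\end{lemma}

\begin{proof}
The commutator with $g_1$ shows that the off-diagonal blocks of $T$ are $O_F(\eta)$. We may thus assume that $T=T_1\oplus\dots\oplus T_9$. The commutator with $g_2$ gives
\begin{equation}\label{eq:arrow}
T_j\varphi_j-\varphi_jT_1=O_F(\eta),\qquad j\ge2.
\end{equation}
In particular $T_j=T_1+O_F(\eta)$ for $j\le6$. The first six diagonal blocks of $[T,g_2]$ then show that $T_1$ commutes with the $w_b$ and with $I\otimes U_1,I\otimes U_2$, up to $O_F(\eta)$.

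Applying \eqref{eq:exp} to the $25$ blocks of $T_1$ gives $T_1=\tau\otimes I+O_F(\eta)$ with $\tau\in\CC^{5\times5}$. On $F$ we have $w_b=\omega_b\otimes I$ for fixed matrices $\omega_b$, and $[\tau,\omega_b]=O_F(\eta/\sqrt e)$. The commutant of the $\omega_b$ is the span of $I,\omega_0,\dots,\omega_3$, since $f$ is a cyclic vector for this commutative algebra. So $\tau$ is within $O_F(\eta/\sqrt e)$ of that span, and $T_1=w+O_F(\eta)$ for some $w\in\cW$. Since $\varphi_jw=w\varphi_j$, equation \eqref{eq:arrow} gives $(T_j-w)\varphi_j=O_F(\eta)$. We conclude by using the right inverse of $\varphi_j$.
\end{proof}

For operators $Q,T_1,\dots,T_5$ on $K$, put
\[
\cL_{ab}(Q,T)=[Z_a,T_b]+[T_a,Z_b]+Q[Z_a,Z_b],\qquad 1\le a,b\le5.
\]
We first consider the same expression for the three matrices $\sigma_\alpha$ alone.

\begin{lemma}\label{lem:pauli}
Matrices $Q,T_1,T_2,T_3\in\CC^{2\times2}$ satisfy $[\sigma_\alpha,T_\beta]+[T_\alpha,\sigma_\beta]+Q[\sigma_\alpha,\sigma_\beta]=0$ for all $\alpha,\beta\in\{1,2,3\}$ if and only if $Q=-2\lambda I$ and $T_\alpha=\lambda\sigma_\alpha+\mu_\alpha I$ for some scalars $\lambda,\mu_\alpha$.
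\end{lemma}

\begin{proof}
Taking traces gives $\tr(Q\sigma_\gamma)=0$ for $\gamma=1,2,3$, so $Q=-2\lambda I$. Write $T_\alpha=\mu_\alpha I+\sum_{\beta=1}^3t_{\alpha\beta}\sigma_\beta$. For cyclic $(\alpha,\beta,\gamma)$ the equation becomes
\[
(t_{\alpha\alpha}+t_{\beta\beta}-2\lambda)\sigma_\gamma-t_{\beta\gamma}\sigma_\beta-t_{\alpha\gamma}\sigma_\alpha=0.
\]
These three equations hold exactly when $(t_{\alpha\beta})=\lambda I_3$.
\end{proof}

\begin{lemma}\label{lem:linear}
If $Q,T_1,\dots,T_5$ are orthogonal to $\cW$, then $\|(Q,T)\|_F=O\big(\max_{a,b}\|\cL_{ab}(Q,T)\|_F\big)$.
\end{lemma}

\begin{proof}
Let $\eta$ be the maximum on the right. For indices at most $3$, the map $\cL$ is the fixed linear map of Lemma~\ref{lem:pauli} tensored with the identity of a Hilbert space. Tensoring does not change its least nonzero singular value. Hence there are operators $\lambda,\mu_1,\mu_2,\mu_3$ on $K_0$ such that
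\begin{equation}\label{eq:lam}
Q=-2\lambda+O_F(\eta),\qquad T_\alpha=\lambda Z_\alpha+\mu_\alpha+O_F(\eta)\quad(\alpha=1,2,3).
\end{equation}

Let $a\in\{4,5\}$. Write $Z_a=\sum_{\nu=0}^3\sigma_\nu\otimes z_\nu$ and $R=T_a-\lambda Z_a=\sum_{\nu=0}^3\sigma_\nu\otimes r_\nu$. Since $\lambda$ commutes with $Z_\alpha$, substituting \eqref{eq:lam} in $\cL_{\alpha a}$ gives
\[
[Z_\alpha,R]+[\lambda,Z_a]Z_\alpha+[\mu_\alpha,Z_a]=O_F(\eta).
\]
For cyclic $(\alpha,\beta,\gamma)$, the coefficients of $\sigma_0,\sigma_\alpha,\sigma_\beta,\sigma_\gamma$ on the left are, respectively,
\begin{gather*}
[\lambda,z_\alpha]+[\mu_\alpha,z_0],\qquad [\lambda,z_0]+[\mu_\alpha,z_\alpha],\\
-2ir_\gamma+i[\lambda,z_\gamma]+[\mu_\alpha,z_\beta],\qquad 2ir_\beta-i[\lambda,z_\beta]+[\mu_\alpha,z_\gamma].
\end{gather*}
Adding the third coefficient for $\alpha$ to the fourth coefficient for $\beta$ eliminates $r_\gamma$. So the following are $O_F(\eta)$, for all distinct $\alpha,\beta\in\{1,2,3\}$:
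\begin{equation}\label{eq:nine}
[\lambda,z_\alpha]+[\mu_\alpha,z_0],\qquad [\lambda,z_0]+[\mu_\alpha,z_\alpha],\qquad [\mu_\alpha,z_\beta]+[\mu_\beta,z_\alpha].
\end{equation}

For $a=4$ we have $(z_0,z_1,z_2,z_3)=(0,g_1,g_2,0)$. Then \eqref{eq:nine} bounds
\[
[\lambda,g_1],\quad[\lambda,g_2],\quad[\mu_1,g_1],\quad[\mu_2,g_2],\quad[\mu_3,g_1],\quad[\mu_3,g_2],\quad[\mu_1,g_2]+[\mu_2,g_1].
\]
For $a=5$ we have $(z_0,z_1,z_2,z_3)=(g_1,0,0,g_2)$, and the first expression in \eqref{eq:nine} with $\alpha=2$ bounds $[\mu_2,g_1]$. By Lemma~\ref{lem:gap}, $\lambda$ and the $\mu_\alpha$ lie in $\cW+O_F(\eta)$. Orthogonality and \eqref{eq:lam} give first $Q,\lambda=O_F(\eta)$, and then $T_1,T_2,T_3=O_F(\eta)$.

For $a=4,5$, the bounds on $\cL_{\alpha a}$ now give $[Z_\alpha,T_a]=O_F(\eta)$. Hence $T_a=\mu_a+O_F(\eta)$ for an operator $\mu_a$ on $K_0$. Finally,
\[
\cL_{45}=\sigma_1\otimes[g_1,\mu_5]+\sigma_2\otimes[g_2,\mu_5]+\sigma_0\otimes[\mu_4,g_1]+\sigma_3\otimes[\mu_4,g_2]+O_F(\eta).
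\]
Each of the four commutators is therefore $O_F(\eta)$. Lemma~\ref{lem:gap} and orthogonality give $T_4,T_5=O_F(\eta)$.
\end{proof}

\subsection{The nearby commuting tuples}

A matrix $A'=J\otimes I+O(\delta)$ can be put in \emph{companion form} by a conjugation by $G=I+O(\delta)$:
\begin{equation}\label{eq:companion}
A'=\begin{pmatrix}\xi&*\\\gamma&\theta\end{pmatrix},\quad
G=\begin{pmatrix}I&\xi\\0&\gamma\end{pmatrix},\quad
G^{-1}A'G=\begin{pmatrix}0&P\\I&Q\end{pmatrix},\quad Q=\xi+\gamma^{-1}\theta\gamma.
\end{equation}
A matrix that commutes with the companion form is determined by its first block column, and equals
\begin{equation}\label{eq:shape}
\begin{pmatrix}T&PZ\\Z&T+QZ\end{pmatrix}.
\end{equation}
If two such matrices commute, the first block column of their commutator gives
\begin{equation}\label{eq:two}
[T,\widetilde T]+P[Z,\widetilde Z]=0,\qquad [Z,\widetilde T]+[T,\widetilde Z]+Q[Z,\widetilde Z]=0.
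\end{equation}

The following fact about $4\times4$ matrices is classical. We include the proof because it is the model for the next one.

\begin{lemma}\label{lem:four}
Let $w_b'=J\otimes\sigma_b+O(\delta)$, $0\le b\le3$, be commuting matrices, with $\delta$ small. There are scalars $c_b=O(\delta)$ such that $(w_b'-c_bI)(w_{b'}'-c_{b'}I)=0$ for all $b,b'$.
\end{lemma}

\begin{proof}
Subtract a scalar to make $w_0'$ traceless and put it in companion form. Then $\tr Q=0$. Let $(T_\alpha,\sigma_\alpha')$ be the first block column of $w_\alpha'$, and subtract scalars so that $\tr T_\alpha=0$. The linear map of Lemma~\ref{lem:pauli} is injective on quadruples of traceless matrices. It remains so when $\sigma_\alpha$ is replaced by $\sigma_\alpha'=\sigma_\alpha+O(\delta)$. The second equation of \eqref{eq:two} thus gives $Q=T_\alpha=0$. The first gives $P[\sigma_1',\sigma_2']=0$, so $P=0$. By \eqref{eq:shape}, all four matrices now have the form $J\otimes Z$.
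\end{proof}

\begin{proposition}\label{prop:ten}
If the tuple \eqref{eq:ten} is within $\delta$ of $\cC_{10}$, with $\delta$ small, then $\dist((x,y),\Sol(\cB))=O(\delta)$.
\end{proposition}

\begin{proof}
Let $(A',B')$ be a commuting tuple within $\delta$ of $(A,B)$.

\emph{Step 1: normalization.} For $c=(c_*,c_0,\dots,c_3)\in\CC^5$ put $w(c)=c_*I+\sum_bc_bw_b$ and $B'(c)=c_*I+\sum_b c_bB'_b$. Subtracting $B'(c)$ from one of the $A_a'$ preserves commutativity. For an operator $T$ on $K$, define $\pi(T)\in\CC^5$ so that $w(\pi(T))$ is the orthogonal projection of $T$ on $\cW$. The summand $V_1$ shows that $\|w(c)\|_F\ge\sqrt e\,|c|$. Since $\dim K=O(e)$, we obtain $|\pi(T)|=O(\|T\|)$.

For $|c|\le1$, let $Q(c)$ be given by the last formula of \eqref{eq:companion} for the matrix $A_0'-B'(c)$. Its blocks satisfy $\gamma=I+O(\delta)$ and $\xi,\theta=-w(c)+O(\delta)$. Thus $Q(c)=-2w(c)+O(\delta)$, uniformly in $c$. The continuous map $c\mapsto c+\frac12\pi(Q(c))$ sends the unit ball into a ball of radius $O(\delta)$ about $0$. By Brouwer's theorem there is a $c=O(\delta)$ with $\pi(Q(c))=0$. We replace $A_0'$ by $A_0'-B'(c)$ and conjugate the tuple so that $A_0'$ is in companion form.

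Let $(T_a,Z_a')$ be the first block column of $A_a'$ for $a\ge1$, and let $W_b$ be the upper left block of $B_b'$. The linear map $c\mapsto\pi(c_*I+\sum_b c_bW_b)$ is the identity up to $O(\delta)$. So we can subtract from each $A_a'$, $a\ge1$, some $B'(c)$ with $c=O(\delta)$ to obtain $\pi(T_a)=0$. We now have
\[
Q,T_1,\dots,T_5\perp\cW,\qquad Z_a'=Z_a+O(\delta),\qquad W_b=w_b+O(\delta).
\]

\emph{Step 2: the $A'_a$ have the form $J\otimes Z$.} The second equation of \eqref{eq:two} says that $\cL_{ab}(Q,T)$ vanishes when the $Z_a$ are replaced by the $Z_a'$. Hence $\cL_{ab}(Q,T)=O_F(\delta\|(Q,T)\|_F)$. For $\delta$ small, Lemma~\ref{lem:linear} forces $Q=T_a=0$. The first equation of \eqref{eq:two} gives $P[Z_1',Z_2']=0$. Since $[Z_1',Z_2']=2iZ_3+O(\delta)$ is invertible, $P=0$. Applying \eqref{eq:two} to the pairs $(A_a',B_b')$ and $(B_b',B_{b'}')$, we obtain the exact relations
\begin{equation}\label{eq:exact}
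[Z_a',W_b]=0,\qquad [W_b,W_{b'}]=0.
\end{equation}

\emph{Step 3: after a shift, all products of the $W_b$ vanish.} Suppose that $T\perp\cW$ commutes with all $Z_a'$. Then $[T,Z_a]=O_F(\delta\|T\|_F)$. Lemma~\ref{lem:linear}, with $T_1=T$ and the other unknowns zero, gives $T=0$. The commutant of the $Z_a'$ therefore has dimension at most $5$. By \eqref{eq:exact}, so does the unital algebra $\cW'$ generated by the $W_b$.

The operators $\sigma_\nu\otimes I$, $g_1$ and $g_2$ on $K$ are fixed noncommutative polynomials in $Z_1,\dots,Z_5$. By Lagrange interpolation in $g_1$, so is the orthogonal projection $\Pi_j$ on $\epsilon_1\otimes V_j$. Evaluating the same polynomial at $Z'$ gives a matrix $\Pi_j+O(\delta)$ that commutes with $\cW'$. By Lemma~\ref{lem:riesz}, after a conjugation by $I+O(\delta)$ the algebra $\cW'$ commutes with $\Pi_j$. Restriction to the range of $\Pi_j$ is then an algebra homomorphism
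\[
\psi_j:\cW'\to\operatorname{End}(V_j),\qquad \psi_j(W_b)=w_b+O(\delta).
\]
For $j=9$, the five matrices $I,\psi_9(W_0),\dots,\psi_9(W_3)$ are linearly independent. So $\psi_9$ is injective. Lemma~\ref{lem:four} now gives scalars $c_b=O(\delta)$ such that $(W_b-c_bI)(W_{b'}-c_{b'}I)=0$ on all of $K$.

\emph{Step 4: recovering $x$ and $y$.} On $V_7=\CC^2\otimes\CC^e$ put $w_b'=\psi_7(W_b)-c_bI$. All products of two of these matrices vanish. The operators $\Pi_7g_2\Pi_7$ and $\Pi_7g_2\Pi_8g_2\Pi_7$ are fixed polynomials in $Z$. They act on the range of $\Pi_7$ as $I\otimes x_1$ and $I\otimes x_2$. We evaluate these polynomials at $Z'$, apply the conjugation that defines $\psi_7$, and compress to the range of $\Pi_7$. This gives matrices $\tilde x_i=I\otimes x_i+O(\delta)$ that commute with all $w_b'$.

Put $w_0'$ in companion form. Since its square is zero, that form is $J\otimes I$. By \eqref{eq:shape} and the relations $w_0'w_j'=0$, we have, for $i,j\in\{1,2\}$,
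\[
w_j'=\begin{pmatrix}0&0\\y_j'&0\end{pmatrix},\qquad
\tilde x_i=\begin{pmatrix}x_i'&0\\ *&x_i'\end{pmatrix},
\]
with $x_i'=x_i+O(\delta)$ and $y_j'=y_j+O(\delta)$. The lower left block of $[\tilde x_i,w_j']=0$ is $[x_i',y_j']=0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:univ}
Let $\cR$ be a finite system of noncommutative polynomials with integer coefficients. There are an integer $m$ and, for every $d\ge1$, a polynomial map $\Phi$ from tuples of $d\times d$ matrices to ten-tuples of size $md+16$, with the following property. For every $\rho>0$ there is a constant $C=C(\cR,\rho)\ge1$, independent of $d$, such that for all $S$ with $\|S\|\le\rho$,
\begin{gather*}
\|\Phi(S)\|\le C,\qquad \comm(\Phi(S))\le C\,\|\cR(S)\|,\\
C^{-1}\min\{1,\dist(S,\Sol(\cR))\}\ \le\ \dist(\Phi(S),\cC_{10})\ \le\ C\min\{1,\dist(S,\Sol(\cR))\}.
\end{gather*}
\end{theorem}

\begin{proof}
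Let $\Phi$ be the map of Proposition~\ref{prop:bip} followed by the construction \eqref{eq:ten}, so that $m=136m_0$. Each matrix of $\Phi(S)$ has a bounded number of blocks. Each block is a fixed polynomial in $S$ plus a constant matrix of bounded norm. Hence $\Phi$ is bounded and Lipschitz on bounded sets, uniformly in $d$.

The bound on the commutators follows from Proposition~\ref{prop:bip} and \eqref{eq:res}. In particular $\Phi$ maps $\Sol(\cR)$ into $\cC_{10}$. Together with $0\in\cC_{10}$, this gives the upper bound on the distance.

Let $\delta=\dist(\Phi(S),\cC_{10})$. If $\delta$ is below a threshold $\delta_0(\cR,\rho)>0$, Propositions~\ref{prop:ten} and~\ref{prop:bip} give $\dist(S,\Sol(\cR))=O(\delta)$. Otherwise the lower bound holds as soon as $C\ge1/\delta_0$.
\end{proof}

\section{Doubly exponentially small commutators at a fixed distance}\label{sec:double}

We apply Theorem~\ref{th:univ} to the following system in three variables:
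\begin{equation}\label{eq:sq}
XY=0,\qquad ZX=(X^2+Y)Z.
\end{equation}

\begin{lemma}\label{lem:sq}
For $k\ge1$ and $0<t\le1$ there is a triple of contractions of size $k+1$ that satisfies \eqref{eq:sq} with error $t^{2^k}$ and lies at distance at least $t/2$ from every exact solution.
\end{lemma}

\begin{proof}
Take
\[
X=\diag\big(t,t^2,t^4,\dots,t^{2^{k-1}},0\big),\qquad Y=\diag(0,\dots,0,t).
\]
Let $Z$ be the cyclic permutation that sends the first basis vector to the last one, and the $(j+1)$-th to the $j$-th. Then $XY=0$. The matrix $(X^2+Y)Z-ZX$ has a single nonzero entry, equal to $t^{2^k}$.

Suppose that $(X',Y',Z')$ is an exact solution at distance less than $t/2$. Then $Z'$ is invertible, so $X'$ is similar to $X'^2+Y'$. Since $X'Y'=0$,
\[
\det(I-\zeta X')=\det\big(I-\zeta(X'^2+Y')\big)=\det(I-\zeta X'^2)\det(I-\zeta Y').
\]
The degree of $\det(I-\zeta T)$ is the number of nonzero eigenvalues of $T$. This number is the same for $X'$ and $X'^2$, so $Y'$ is nilpotent.

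On the other hand, the resolvent of $Y$ has norm $2/t$ on the circle $|\zeta-t|=t/2$. No eigenvalue crosses this circle along the segment from $Y$ to $Y'$. Hence $Y'$ has a nonzero eigenvalue, a contradiction.
\end{proof}

\begin{theorem}\label{th:double}
There are absolute constants $c>0$ and $n_0$ with the following property. For all $p\ge10$ and $n\ge n_0$, there is a $p$-tuple $M$ of complex $n\times n$ contractions such that
\[
\comm(M)\le2^{-2^{cn}}\qquad\text{and}\qquad\dist(M,\cC_p)\ge c.
\]
In particular, $\max_i\|M_i-E\Sigma_iE^{-1}\|\ge c$ for every invertible matrix $E$ and all diagonal matrices $\Sigma_i$.
\end{theorem}

\begin{proof}
Let $m$, $C$ and $\Phi$ be given by Theorem~\ref{th:univ} for the system \eqref{eq:sq} and $\rho=1$. Let $k$ be the largest integer with $m(k+1)+16\le n$, so that $k\ge n/(2m)$ for large $n$. Let $S$ be the triple of Lemma~\ref{lem:sq} with $t=1/2$. The tuple $\Phi(S)/(4C)$ has norm at most $1/4$ and commutators of norm at most $2^{-2^k}$. Its distance to $\cC_{10}$ is at least $1/(16C^2)$. Lemma~\ref{lem:pad} completes the proof.
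\end{proof}

\section{The {\L}ojasiewicz exponent}\label{sec:loj}

Letting $t\to0$ in Lemma~\ref{lem:sq} already gives $N_p(n)\ge2^{cn}$ for $p\ge 10$ and large $n$. That example performs one squaring per eigenvalue. We now perform nearly one squaring per matrix entry.

In this section the constants may depend on the dimension. What matters is that the \emph{system} does not depend on it, so that the factor $m$ of Theorem~\ref{th:univ} stays fixed.

\subsection{Conditions on the entries}

Let $\mathcal I$ be an index set with $d$ elements. We call $\Omega\subset\mathcal I\times\mathcal I$ a \emph{pattern of rank at most $h$} if there are diagonal matrices $\Lambda_1,\dots,\Lambda_h$ and $\Gamma_1,\dots,\Gamma_h$ such that
\[
\Omega=\{(u,v):\vartheta_{uv}=0\},\qquad \vartheta_{uv}=\sum_{l=1}^h(\Lambda_l)_{uu}(\Gamma_l)_{vv}.
\]
The operator $\Theta(G)=\sum_l\Lambda_lG\Gamma_l$ multiplies the entry $G_{uv}$ by $\vartheta_{uv}$. The support of a partial permutation matrix is a pattern of rank at most $2$, with $\vartheta_{uv}=\lambda_u-\gamma_v$ for suitable numbers $\lambda_u,\gamma_v$. If $\mathcal I\subset\mathbb Z^r$, the set of pairs at a given Euclidean distance is a pattern of rank at most $r+2$.

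We express conditions on such patterns by polynomial equations with integer coefficients. We introduce new variables, each with a \emph{base value}:
\begin{itemize}
\item one variable $\Delta$, whose base value is diagonal with distinct entries;
\item for each pattern, the variables $\Lambda_l,\Gamma_l$ with the base values above, and a variable $\chi$ whose base value is the indicator matrix of $\Omega$.
\end{itemize}
We impose the equations $[\Delta,\Lambda_l]=[\Delta,\Gamma_l]=0$ and $\Theta(\chi)=0$. Let $f$ be a polynomial in the other variables. The condition ``$f$ is supported on $\Omega$'' is encoded by $\Theta(f)=0$. The condition ``$f=0$ on $\Omega$'' is encoded by $f=\Theta(G)$, with a new variable $G$. Its base value is $f_{uv}/\vartheta_{uv}$ outside $\Omega$ and $0$ on $\Omega$. The residual of this last equation is thus the restriction of $f$ to $\Omega$.

\begin{lemma}\label{lem:pattern}
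Let the base values range over a bounded set, with $\Delta$ and the patterns fixed. For $\delta$ small, every exact solution within $\delta$ of the base values satisfies all the encoded conditions after a conjugation by $I+O(\delta)$.
\end{lemma}

\begin{proof}
The perturbed matrix $\Delta'$ has distinct eigenvalues and is diagonalized by a matrix $I+O(\delta)$. After this conjugation, the $\Lambda_l'$ and $\Gamma_l'$ are diagonal. Their multipliers $\vartheta_{uv}'$ are nonzero outside $\Omega$, by continuity. They vanish on $\Omega$, because $\vartheta_{uv}'\chi'_{uv}=0$ and $\chi'_{uv}\ne0$ there. So their zero set is exactly $\Omega$, and the equations imply the conditions that they encode.
\end{proof}

\subsection{A long chain of squarings}

\begin{proposition}\label{prop:chain}
For every integer $r\ge2$ there is a system $\cR_r$ with the following property. For every $k\ge2$ there are an integer $L\ge k^{2r-2}/r$ and a bounded family $S(t)$, $0<t\le1$, of tuples of size $(3k)^r$ such that, as $t\to0$,
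\[
\|\cR_r(S(t))\|=O\big(t^{2^L}\big),\qquad \dist(S(t),\Sol(\cR_r))\ge c\,t,
\]
where $c=c(r,k)>0$.
\end{proposition}

\begin{proof}
Let $\mathcal I=\{1,\dots,3k\}^r$. By the pigeonhole principle, some sphere $|a|^2=R$ contains $q\ge k^{r-2}/r$ points $a_1,\dots,a_q$ of $\{1,\dots,k\}^r$. Put
\[
\Omega=\{(u,v):|u-v|^2=R\},\qquad\Omega'=\{(u,v):|u-v|^2=4R\}.
\]
Suppose that $X$ and $Y$ are supported on $\Omega$, and let $(u,v)\in\Omega'$. The case of equality in the triangle inequality gives
\begin{equation}\label{eq:mid}
(XY)_{uv}=X_{uw}Y_{wv},\qquad w=(u+v)/2.
\end{equation}
The right side is understood as $0$ when $w$ is not a lattice point.

List $\{1,\dots,k\}^r$ along a path $u_1,\dots,u_{k^r}$ whose steps are coordinate unit vectors or their negatives. Order the positions $(u_i,u_i+a_j)\in\Omega$ first by $j$ and then by $i$. Call them $\kappa_1,\dots,\kappa_L$, where $L=qk^r$.

We define $2r+1$ pairs of partial permutation matrices.
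\begin{itemize}
\item For each of the $2r$ steps $\tau$, the matrix $P_\tau$ has a $1$ at $(u_{i+1},u_i)$ whenever $u_{i+1}-u_i=\tau$. The matrix $Q_\tau$ has a $1$ at $(v,v+\tau)$ whenever both indices lie in $\mathcal I$.
\item For an extra index $\tau=*$, the matrix $P_*$ has a single $1$, at $(u_1,u_{k^r})$. The matrix $Q_*$ has a $1$ at $(u_{k^r}+a_j,\ u_1+a_{j+1})$ for each $j<q$.
\end{itemize}
Each $u_i$ occurs exactly once as the row index, and exactly once as the column index, of a nonzero entry of the $P_\tau$. It follows that $Z\mapsto\sum_\tau P_\tau ZQ_\tau$ moves the entry at $\kappa_s$ to $\kappa_{s+1}$ for $s<L$, and discards the entry at $\kappa_L$. No other entry of $Z$ contributes to the position $\kappa_{s+1}$.

Let $\cR_r$ encode the following conditions on the variables $X,Y,Z,H,T,P_\tau,Q_\tau$:
\begin{enumerate}
\item[(a)] $X,Y,Z,H$ are supported on $\Omega$, $T$ is supported on $\{\kappa_1\}$, and $P_\tau,Q_\tau$ are supported on the positions just described;
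\item[(b)] $XH-HY=0$ on $\Omega'$, and $ZH-XY=0$ on $\Omega'$;
\item[(c)] $X=T+\sum_\tau P_\tau ZQ_\tau$;
\item[(d)] $Z=0$ on $\{\kappa_L\}$.
\end{enumerate}
The number of patterns and the bounds on their ranks depend only on $r$. Hence $\cR_r$ does not depend on $k$.

We now define $S(t)$. The $P_\tau$ and $Q_\tau$ take the values above, and $H$ is the indicator matrix of $\Omega$. For $\kappa_s=(u,u+a)$, put
\[
X_{\kappa_s}=Y_{u+a,\,u+2a}=t^{2^{s-1}},\qquad Z_{\kappa_s}=t^{2^s}.
\]
Put also $T_{\kappa_1}=t$. All other entries of $X,Y,Z,T$ are zero, and the auxiliary variables take their base values. Conditions (a) and (c) hold by construction, and (b) holds by \eqref{eq:mid}. The only residual comes from (d), and it equals $t^{2^L}$.

Consider an exact solution within $\delta$ of $S(t)$, with $\delta$ small. By Lemma~\ref{lem:pattern} we may assume that it satisfies (a)--(d) and equals $S(t)+O(\delta)$. We mark its members with primes. The entries of $H',P_\tau',Q_\tau'$ on the prescribed supports are nonzero.

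For $\kappa_s=(u,u+a)$, condition (b) at the position $(u,u+2a)$ and \eqref{eq:mid} give
\[
Z'_{\kappa_s}=(X'_{\kappa_s})^2/H'_{\kappa_s}.
\]
By (c), $X'_{\kappa_{s+1}}$ equals $Z'_{\kappa_s}$ times a nonzero number, for $s<L$. By (d), $Z'_{\kappa_L}=0$. Descending induction on $s$ gives $X'_{\kappa_1}=0$. Since $X'_{\kappa_1}=t+O(\delta)$, we conclude that $\delta\ge ct$.
\end{proof}

\begin{theorem}\label{th:loj}
For every $\varepsilon>0$ there is an integer $n_\varepsilon$ such that, for all $n\ge n_\varepsilon$ and $p\ge10$,
\[
2^{\,n^{2-\varepsilon}}\ \le\ N_p(n)\ \le\ 4^{\,pn^2}.
\]
In particular, $N_p(n)=\exp(n^{2-o(1)})$ for every fixed $p\ge10$.
\end{theorem}

\begin{proof}
The upper bound is known. We use the following weak form of the main result of \cite{JKS}. If $f_1,\dots,f_s$ are polynomials of degree at most $2$ on $\CC^\nu$ with a nonempty common zero set $V$, then $\dist(z,V)^{4^\nu}\le C\max_i|f_i(z)|$ on each bounded set, for some $C$. We apply it with $\nu=pn^2$.

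For the lower bound, fix $r\ge2$ with $2/r<\varepsilon$. Let $m$ and $\Phi$ be given by Theorem~\ref{th:univ} for $\cR_r$. The integer $m$ depends only on $r$. Let $k$ be the largest integer with $m(3k)^r+16\le n$, and let $S(t)$ be the family of Proposition~\ref{prop:chain}. We rescale $\Phi(S(t))$ by a factor independent of $t$ and apply Lemma~\ref{lem:pad}. This gives $p$-tuples $M(t)$ of $n\times n$ contractions with
\[
\comm(M(t))=O\big(t^{2^L}\big),\qquad\dist(M(t),\cC_p)\ge c'\,t
\]
for small $t$ and some $c'>0$. Letting $t\to0$ in \eqref{eq:loj} gives $N_p(n)\ge2^L$. Finally, for some $c_r>0$ and all large $n$,
\[
L\ge k^{2r-2}/r\ge c_r\,n^{2-2/r}\ge n^{2-\varepsilon}.\qedhere
\]
\end{proof}

\section{Conclusion}

When one matrix has well separated and well conditioned eigenvalues, small commutators certify a small distance to the commuting tuples. Without such a hypothesis, the commutation equations of ten matrices reproduce the instability of any fixed system of polynomial matrix equations over the integers. Their {\L}ojasiewicz exponent is $\exp(n^{2-o(1)})$, and doubly exponentially small commutators do not guarantee even a fixed accuracy. For $p\ge10$, a certificate that covers arbitrary clusters of eigenvalues with polynomially many bits must therefore use more information than the norms of the commutators.

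Three questions remain. We do not determine the least number of matrices for which Theorem~\ref{th:univ} holds. We do not know whether the $o(1)$ in Theorem~\ref{th:loj} can be removed. We also do not know whether $cn$ can be replaced by $n^{2-o(1)}$ in Theorem~\ref{th:double} while the distance stays fixed.

\end{document}
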